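# Relaxed Adaptive Lasso and the Exact Cost of Cross-Validating Its Weight Exponent for Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** With ideal tuning, the relaxed adaptive lasso has prediction loss $O_p(n^{-1})$. Zhang, Zhao, Lu and Xu stated the bound $O_p(n^{-1}\log^2 n)$ when its parameters and weights are cross-validated. We study how much of this gap is real. We assume independent Gaussian predictors, a fixed sparse signal, $\log p\sim c_0n^s$ with $0<s<1$, and models of size $O(\log n)$. Cross-validation uses a fixed number $K$ of folds and indexes the path by model size. For ridge or marginal weights, tuning over all weight exponents gives loss $(1+o_p(1))\frac{K-1}{K}\sigma^2n^{-1}\log\log p$, where $\sigma^2$ is the error variance. In this setting, one logarithm can therefore be removed and the other cannot. For a fixed exponent, the loss is $O_p(n^{-1})$ if the exponent is below $s/(1-s)$, and has exact order $n^{-1}\log\log\log n$ otherwise. We also construct a root-$n$ consistent initial estimator for which tuning the exponent makes the loss at least of order $n^{s-1}/\log n$.

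**Keywords:** relaxed lasso; adaptive lasso; cross-validation; lower bound; Gaussian extremes

## 1. Introduction

Tuning parameters are added to a variable selection method to reduce its bias, but each one also gives it a further opportunity to fit the validation noise. When the ideal loss is of order $1/n$, the second effect can dominate.

Tibshirani [1] introduced the lasso. Zou [2] weighted its penalty by an initial, or pilot, estimator $\tilde\beta$,

$$b\in\arg\min_{b'}\ \tfrac12\|Y-Xb'\|^2+\lambda\sum_{j=1}^p w_j|b'_j|,\qquad w_j=|\tilde\beta_j|^{-\gamma},\tag{1}$$

and proposed cross-validating the exponent $\gamma>0$ together with the penalty. Huang et al. [3] used marginal regression as the pilot when $p>n$. Meinshausen [4] reduced the bias in another way, by relaxing the penalty after selection. He gave the rates $O_p(n^{-1})$ for ideal tuning and $O_p(n^{-1}\log^2n)$ for cross-validation. Hastie et al. [5] simplified relaxation to a convex combination with least squares. Zhang et al. [6] combined weighting and relaxation. They allowed any root-$n$ consistent pilot, used a ridge pilot in their simulations, and stated the same two rates, with the weights included in the cross-validation (their Theorems 2 and 3).

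The related theory mainly provides upper bounds. Lecué and Mitchell [7] proved general oracle inequalities for cross-validation. Feng and Simon [8] bounded the cost of hold-out tuning by $O_p(n^{-1}\log n)$ per parameter, for fits that are Lipschitz in the parameters with polynomially bounded constants. Relaxed fits are discontinuous, and [8] does not treat the final refit on all the data. Chetverikov et al. [9] obtained nearly minimax rates for the cross-validated lasso. Ballout et al. [10] showed by simulation that adaptive weights should be recomputed in each fold, as we do here. We know of no earlier lower bound that separates the cross-validated relaxed adaptive lasso from the rate $1/n$.

We determine its loss for independent Gaussian predictors, a fixed sparse signal and $\log p\sim c_0n^s$, where $0<s<1$. The path is indexed by model size, which is $O(\log n)$. Let $\Gamma$ be the set of exponents searched, and put $\gamma_*=s/(1-s)$. For ridge or marginal pilots, the results are as follows.

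| Exponents searched | Loss after $K$-fold cross-validation and refitting |
|---|---|
| $\sup\Gamma<\gamma_*$ | $O_p(n^{-1})$ |
| $\Gamma$ finite, $\max\Gamma\ge\gamma_*$ | $(2+o_p(1))\frac{K-1}{K}\sigma^2n^{-1}\log\log\log n$ |
| $\Gamma$ contains an interval above $\gamma_*$ | $(1+o_p(1))\frac{K-1}{K}\sigma^2n^{-1}\log\log p$ |

The last line has a geometric explanation. Each noise variable gives a Gaussian point in a plane, through its correlations with the response and with the residual. Changing $\gamma$ rotates the direction in which these points are ranked. Roughly $\sqrt{\log p}$ points take the lead in turn, which is also the order of the number of vertices of their convex hull (Rényi and Sulanke [11]). Cross-validation chooses the luckiest leader, whose squared validation score is about $2\log\sqrt{\log p}=\log\log p$. A suitably constructed root-$n$ consistent pilot produces $p^c$ leaders, and the cost then becomes polynomial in $n$.

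Section 2 defines the procedure and states the asymptotic results. Section 3 gives the construction, and Section 4 concludes. The proofs are in Appendices A–I.

## 2. Cross-Validated Relaxed Adaptive Lasso and Asymptotic Results

### 2.1. Definition

Let $Y=X\beta+\varepsilon$, where $X$ is an $n\times p$ matrix of independent $N(0,1)$ entries with columns $X_j$. The errors are independent of $X$ and i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. The support of $\beta$ is $S=\{1,\dots,q\}$, where $q\ge1$ and the nonzero entries are fixed. Variables $j>q$ are called noise variables. The excess prediction error of an estimate $\hat\beta$ is $\|\hat\beta-\beta\|^2$.

For a solution $b$ of (1) with $\lambda>0$, write

$$\hat r=Y-Xb,\qquad E=\{j:|X_j^T\hat r|=\lambda w_j\}.$$

A variable with $\tilde\beta_j=0$ has infinite weight and is excluded.

**Definition 1.** *A step-$k$ fit is a triple $(\lambda,b,A)$ with $|A|=k$ and $\operatorname{supp}b\subseteq A\subsetneq E$. For $\phi\in[0,1]$, its relaxed adaptive lasso estimator is*

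$$\hat\beta(k,\phi,\gamma)=\phi b+(1-\phi)\hat\beta^{OLS}_A,\tag{2}$$

*where $\hat\beta_A^{OLS}$ is least squares on $A$.*

A step-$k$ fit is a knot of the path [12] at which a further variable is ready to join $k$ selected ones. Except at ties, $A$ is the support of $b$. Formula (2) is the form computed in [6] (their Equation (7) and Algorithm 2).

A step-$k$ fit exists at the largest $\lambda$ with $|E|>k$, provided that the columns with finite weights span the sample space and $Y$ is not a combination of $k$ columns. In all our results, this holds with probability tending to one. If there are several step-$k$ fits, any may be used.

We call a pilot *standard* if it is the marginal estimator, proportional to $X^TY$, or the ridge estimator $X^T(XX^T+\vartheta I)^{-1}Y$. The ridge penalty $\vartheta\ge0$ may depend on the data.

### 2.2. Algorithm

Fix $K\ge2$ and a nonempty set $\Gamma\subseteq(0,\infty)$, neither depending on $n$. Split the observations into folds $I_1,\dots,I_K$ of size $m=n/K$.

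**Step (1).** For $\tau=(k,\phi,\gamma)$ with $k\le k_n$, $\phi\in[0,1]$ and $\gamma\in\Gamma$, compute the pilot and the estimator $\hat\beta^{(f)}(\tau)$ from the observations outside $I_f$.

**Step (2).** Choose any $\hat\tau=(\hat k,\hat\phi,\hat\gamma)$ that minimizes, to within $1/n$,
$$CV(\tau)=n^{-1}\sum_{f=1}^K\|Y_{I_f}-X_{I_f}\hat\beta^{(f)}(\tau)\|^2.$$

**Step (3).** Compute $\hat\beta(\hat\tau)$ from all observations. Denote its loss by $\hat L$.

We carry the step $k$ between samples because the numerical value of $\lambda$ depends on how the pilot and the criterion are scaled with the sample size. Our $K$-fold results do not cover schemes that carry that numerical value. For a single validation split this issue does not arise, and Theorem 1(b) allows $\lambda$ to vary continuously.

### 2.3. Asymptotic Results

The following assumptions are in force throughout.

**Assumption 1.** *$\log p\sim c_0n^s$ for some $c_0>0$ and $0<s<1$.*

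**Assumption 2.** *$k_n=\lfloor d\log n\rfloor$ for some $d>0$.*

Assumption 1 is the growth condition of [4]. It is printed as $p\sim se^{cn}$ in [6], although the lasso rate in Figure 1 of that paper corresponds to the form above. Assumption 2 is the logarithmic limit on model size in Assumption 3 of [6], with an arbitrary constant.

Put
$$R=\sqrt{2\log p},\qquad \ell=\log n,\qquad \mu=\frac{\ell R}{\sqrt n},\qquad \eta=e^{-\sqrt\ell},\qquad t=\frac{\gamma}{1+\gamma}.$$
Both $\mu$ and $\ell/R$ are polynomially small in $n$, and $2\log R\sim\log\log p\sim s\ell$. We write w.h.p. for "with probability tending to one". Positive constants $c,C$ may change from line to line. Constants and error terms are uniform in the tuning parameters unless stated otherwise.

The first four lemmas concern one sample, either a training sample or the full data, of size $N\in\{n-m,n\}$. Let $P$ be the projection onto the columns of $X_S$, and let $\beta^o$ be least squares on $S$. Define
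$$r=(I-P)Y,\qquad a_0=r/\|r\|,\qquad y=Y/\|Y\|.$$
Then $\|\beta^o-\beta_S\|=O_p(n^{-1/2})$ and, in probability,
$$\langle a_0,y\rangle\to\rho_0=\sigma/(\sigma^2+\|\beta\|^2)^{1/2}\in(0,1).$$
For $j>q$, let $g_j$ be the projection of $X_j$ onto $V=\operatorname{span}(X_S,\varepsilon)$, and put $\iota_j=\operatorname{sgn}\langle g_j,y\rangle$. Let $\mathcal G$ be generated by all $n$ rows of $(X_S,\varepsilon)$. Given $\mathcal G$, the $g_j$ are independent standard Gaussian vectors in $V$.

Call $(\lambda,b,A)$ a *late fit* if $\operatorname{supp}b\subseteq A\subseteq E$, $|A|\le k_n$, and $E$ contains a noise variable. Every step-$k$ fit with $q\le k\le k_n$ is late. For a late fit, define $\hat\beta$ by (2) and put
$$J=A\setminus S,\qquad h=\|P\hat r\|,\qquad \nu=\|r+P\hat r\|,\qquad a=(r+P\hat r)/\nu,$$
$$z_j=Nb_j/\nu,\qquad u_j=z_j+X_j^T\hat r/\nu\quad(j>q),\qquad B=\max_{j>q}|z_j|.$$

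**Lemma 1.** *Suppose that $\min_{i\le q}|\tilde\beta_i|>\max_{j>q}|\tilde\beta_j|$ w.h.p. Then w.h.p. every late fit has $S\subseteq\operatorname{supp}b$, $\nu=(1+o(1))\sigma\sqrt N$, $B\le3R$, and $\lambda w_j\le C\mu n$ for $j\in E$. Moreover,*
$$h\asymp\lambda\max_{i\le q}w_i/\sqrt n,\qquad \|a-a_0\|\le Ch/\sqrt n\le C\mu,\tag{3}$$
$$z_j=\operatorname{sgn}(u_j)(|u_j|-\lambda w_j/\nu)_+,\qquad u_j=\langle g_j,a\rangle+O(\mu B)\quad(j>q),\tag{4}$$
$$N\hat\beta_j/\nu=\phi z_j+(1-\phi)\{u_j+O(\mu R)\}\quad(j\in J),\tag{5}$$
$$\sqrt N\|\hat\beta_S-\beta^o\|=(1+o(1))\phi h+O(\mu\sqrt N\|\hat\beta_J\|).\tag{6}$$

Thus $h$ measures the shrinkage of the signal. The choice $k=q$, $\phi=0$ gives $\beta^o$, so the ideal loss is $O_p(n^{-1})$. With a standard pilot, the order in which noise variables enter is governed by
$$F_{a,t}(g)=|\langle g,a\rangle|^{1-t}|\langle g,y\rangle|^t.$$

**Lemma 2.** *Let $a,y$ be unit vectors with $\rho=\langle a,y\rangle$ in a fixed compact subset of $(0,1)$. There is a unit vector $e=e_{a,t}$ on the arc from $a$ to $y$ such that $F^*=F_{a,t}(e)\ge\rho$ and*
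$$F^*-F_{a,t}(x)\asymp\min_\pm\|x\pm e\|^2\qquad(\|x\|=1).\tag{7}$$
*The vector $e_{a,t}$ is Lipschitz in $(a,t)$, and $\|e_{a,t}-e_{a,t'}\|\ge c|t-t'|$.*

**Lemma 3.** *For a standard pilot, w.h.p. every late fit has the following properties. Here $\chi$ and $\chi_1$ are deterministic functions, bounded above and away from zero, that are the same for all samples.*

*(a) For $j\in E\setminus S$,*
$$\|g_j\|\ge R-C\ell/R,\qquad \|\iota_jg_j-Re_{a,t}\|\le C\sqrt\ell.\tag{8}$$

*(b) There is $\zeta=\sigma\chi(t)+o(1)$, not depending on $j$, such that for $j\in J$,*
$$\sqrt N\hat\beta_j=(1+O(n^{-c}))\,\zeta R\,\iota_j\psi_j,\qquad 0\le\psi_j-(1-\phi)\le C(1+\gamma)\ell/R^2.\tag{9}$$

*(c) $h\asymp R\{(1+o(1))\chi_1(t)R/\sqrt N\}^\gamma$.*

*(d) Suppose that $h\le\ell^2$ and $|t-t'|\le\eta^2/R$. If $j\in E\setminus S$ and $F_{a_0,t'}(g_{j'})\ge F_{a_0,t'}(g_j)+\eta/R$, then $b_{j'}\ne0$. If also $j\in J$, then $\psi_{j'}\ge\psi_j$.*

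Let the superscript $(0)$ denote the full sample. Since $n/(n-m)$ is a constant greater than one, part (c) gives, for a common exponent $\gamma$,
$$h^{(0)}\le Ch^{(1)}.\tag{10}$$
For $\gamma$ in any bounded set, it also gives
$$h\asymp n^{(1-s)(\gamma_*-\gamma)/2},\qquad\gamma_*=s/(1-s).\tag{11}$$

For a given $t$, list the noise variables as $j_1,j_2,\dots$ in decreasing order of $F_{a_0,t}(g_j)$. Write $F_{(1)}\ge F_{(2)}\ge\cdots$ for these values.

**Lemma 4.** *There is an event $\Omega$ of probability tending to one on which, for every $t$, the variables of rank at most $\ell^2$ satisfy (8) with $a=a_0$. For each $t$ and positive integers $i,D$ with $i+D\le\ell^2$,*
$$\mathbb P\big(\Omega,\ F_{(i)}-F_{(i+D)}<\eta/R\big)\le(C\ell^2\eta)^D.$$

Lemmas 3(d) and 4 show that the path follows this ranking, apart from a few near ties. We next handle the dependence between folds. Put $\kappa=1/(8K)$ and define
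$$\mathcal P_f=\{j>q:\|g^{(f)}_j\|\ge(1-\kappa)R\},\qquad \xi_j^{(f)}=\sum_{i\in I_f}X_{ij}\varepsilon_i\big/\|\varepsilon_{I_f}\|,$$
where $g_j^{(f)}$ is computed outside $I_f$.

**Lemma 5.** *On an enlarged probability space there are a $\sigma$-field $\mathcal H\supseteq\mathcal G$ and i.i.d. $N(0,1)$ variables $(\xi_j)_{j>q}$, independent of $\mathcal H$, for which the following holds w.h.p. The sets $\mathcal P_f$ are disjoint. These sets and their points $(g_j^{(f)})_{j\in\mathcal P_f}$ agree with $\mathcal H$-measurable quantities. Finally, $\xi_j^{(f)}=\xi_j$ for all $j\in\mathcal P_f$.*

Let $\delta=(\delta_1,\dots,\delta_K)$, where $\delta_f=\sqrt m(\hat\beta^{(f)}(\tau)-\beta)/\sigma$. Write $\delta_S$ and $\delta_{S^c}$ for its signal and noise coordinates. Expanding the squares and using (A1) below gives
$$Q(\tau):=\frac{nCV(\tau)-\|\varepsilon\|^2}{\sigma^2}=(1+o(1))\|\delta\|^2+O_p(1)\|\delta_S\|-2G(\tau),\tag{12}$$
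where
$$G(\tau)=\sum_{f=1}^K\frac{\|\varepsilon_{I_f}\|}{\sigma\sqrt m}\sum_{j>q}\xi_j^{(f)}\delta_{f,j}.$$

**Lemma 6.** *Let the pilot be standard.*

*(a) W.h.p., $\hat k\ge q$, and if $\hat k>q$ then $h\le\ell^2$ at $\hat\tau$ in every training sample.*

*(b) Suppose that a deterministic sequence $T\to\infty$ satisfies*
$$\inf_\tau Q(\tau)\le-(1-o_p(1))T,\tag{13}$$
$$G(\hat\tau)\le(1+o_p(1))\sqrt T\|\delta_{S^c}(\hat\tau)\|+o_p(T),\tag{14}$$
*and that $\hat\gamma\le\sqrt R$ w.h.p. Then $n\hat L/T\to\frac{K-1}{K}\sigma^2$ in probability, and the signal coordinates contribute $o_p(T/n)$ to $\hat L$.*

It remains to find matching bounds (13) and (14). Doing so gives the main result.

**Theorem 1.** *Let the pilot be standard, and let $\Gamma$ contain an interval of positive length in $[\gamma_*,\infty)$, for example $\Gamma=(0,\infty)$. Under Assumptions 1 and 2:*

*(a) The procedure of Section 2.2 satisfies*
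$$\frac{n\hat L}{\log\log p}\xrightarrow{\ p\ }\frac{K-1}{K}\,\sigma^2,$$
*and its estimate contains a noise variable w.h.p.*

*(b) Suppose instead that only $I_1$ is used for validation and there is no final refit. Let the search range over all $\lambda>0$, $\phi\in[0,1]$ and $\gamma\in\Gamma$ for which $A=\operatorname{supp}b$ has at most $k_n$ elements. The loss of the selected estimator is then $(1+o_p(1))\sigma^2m^{-1}\log\log p$.*

Since $\log\log p\sim s\log n$, the exact order is $n^{-1}\log n$. The growth exponent $s$ does not affect the ideal rate, but it appears in the leading constant after cross-validation. Smaller search sets behave differently.

**Theorem 2.** *Let the pilot be standard. Under Assumptions 1 and 2, the procedure of Section 2.2 satisfies the following.*

*(a) If $\sup\Gamma<\gamma_*$, then $\hat L=O_p(n^{-1})$.*

*(b) If $\Gamma$ is finite and $\max\Gamma\ge\gamma_*$, then*
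$$\frac{n\hat L}{\log\log\log n}\xrightarrow{\ p\ }2\,\frac{K-1}{K}\,\sigma^2.$$

For fixed $\gamma\ge\gamma_*$, Equations (6), (9) and (11) show that the unrelaxed fits ($\phi=1$) have loss $O_p(n^{-1})$, uniformly over $q\le k\le k_n$. Once the weights have removed the bias, cross-validating the relaxation therefore increases the loss by an unbounded factor.

## 3. A Root-$n$ Consistent Pilot with a Slow Rate

Root-$n$ consistency of the pilot does not by itself guarantee a rate within logarithmic factors of $1/n$. On a sample of size $N$, construct a pilot as follows.

**Step (1).** Let $\hat S=\{j:|X_j^TY|/N\ge(\log p/N)^{1/4}\}$. On $\hat S$, let $\tilde\beta$ be least squares, with residual $\tilde r$. For $j\notin\hat S$, put $U_j=|X_j^T\tilde r|/\|\tilde r\|$.

**Step (2).** Divide $[(1-\kappa)R,(1-\kappa/2)R)$ into $M=\lceil p^{\kappa/4}\rceil$ equal bins, with right endpoints $x_1<\dots<x_M$.

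**Step (3).** For $j\notin\hat S$, put $\tilde\beta_j=\exp(-p-x_i/R)$ if $U_j$ lies in bin $i$. Put $\tilde\beta_j=0$ if it lies in no bin.

**Theorem 3.** *Under Assumptions 1 and 2, this pilot satisfies $\|\tilde\beta-\beta\|=O_p(n^{-1/2})$, and the ideally tuned estimator (2) has loss $O_p(n^{-1})$. If $\Gamma\supseteq[1,2]$, however, there is $c>0$ such that the procedure of Section 2.2 satisfies*
$$\mathbb P\Big(\hat L\ge\frac{c\log p}{n\log n}\Big)\to1.$$

Up to the factor $\log n$, this is the slow lasso rate $n^{s-1}$ that relaxation was designed to avoid. The pilot is artificial, but w.h.p. it lies within $\sqrt p\,e^{-p}$ of least squares on the true support. The cost of tuning $\gamma$ depends on the ratios between the small entries of the pilot, which its accuracy does not control.

## 4. Conclusions

For independent Gaussian predictors, ridge or marginal weights and cross-validation by model size, searching over all weight exponents gives loss of exact order $n^{-1}\log\log p$ under Assumptions 1 and 2. A fixed exponent costs at most a triple logarithm, and it keeps the rate $1/n$ if it is below $s/(1-s)$. For a general root-$n$ consistent pilot, the cost can be polynomial.

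These are asymptotic statements, and the limits may be approached slowly. Correlated predictors, the regime $\log p\asymp n$, and $K$-fold schemes that carry a numerical penalty between samples are left open.

## Appendix A. Proof of Lemma 1

**Proof.** Since $R^2=o(n)$, Bernstein's inequality, the Gaussian tail bound and a union bound give, w.h.p.,
$$\max_{i,j}|X_i^TX_j-N1_{i=j}|\le CR\sqrt n,\qquad \max_j|X_j^T\varepsilon|\le2R\|\varepsilon\|,\qquad \|\varepsilon\|^2=(1+o(1))N\sigma^2.\tag{A1}$$
The same holds on each validation fold, with $m$ in place of $N$. Hence every Gram matrix of $O(\ell)$ columns is $N(I+O(\mu))$, in both the spectral norm and the maximum row sum norm. The bound $\mathbb P(\|g_j\|>x)\le Cx^{q-1}e^{-x^2/2}$, valid for $x\ge1$, gives, w.h.p.,
$$\max_{j>q}\|g_j\|\le R+C\ell/R.\tag{A2}$$

Comparing $b$ with zero in (1) shows that $\|\hat r\|\le\|Y\|$, so $\|b\|\le C$. By (A1),
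$$X_j^T\hat r=N(\beta_j-b_j)+O(\mu n)\quad\text{for all }j.$$
If $j\in E\setminus S$, the optimality conditions give $b_jX_j^T\hat r\ge0$, and therefore $\lambda w_j=|X_j^T\hat r|\le C\mu n$. Such a $j$ exists, and $w_i\le w_j$ for $i\le q$. Thus $|X_i^T\hat r|\le\lambda w_i\le C\mu n$ and $b_i=\beta_i+O(\mu)\ne0$. It follows that $|X_i^T\hat r|=\lambda w_i$ on $S$, which gives (3). Also $\nu^2=\|r\|^2+h^2=(1+o(1))N\sigma^2$.

The first identity in (4) restates the optimality conditions. For the second, use
$$\hat r=\nu a-(I-P)X_Jb_J,\qquad X_j^T(I-P)X_{j'}=N1_{j=j'}+O(R\sqrt n)\quad(j,j'>q),$$
where the last estimate follows from (A1) and (A2). Now $B\le2R+C\mu B$, so $B\le3R$.

The noise coordinates of $\hat\beta_A^{OLS}$ are $(X_J^T(I-P)X_J)^{-1}X_J^Tr$. The $j$th equals $N^{-1}\|r\|\{\langle g_j,a_0\rangle+O(\mu R)\}$. Together with (3) and (4), this proves (5).

Finally, the least squares residual on $A$ is orthogonal to $X_S$. Therefore
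$$X_S(\beta^o-\hat\beta_S)=\phi P\hat r+PX_J\hat\beta_J.$$
Since $\|PX_J\|\le2R\sqrt{k_n}\le C\mu\sqrt N$, this proves (6). □

## Appendix B. Proof of Lemma 2

**Proof.** Let $\alpha=\arccos\rho$. Take $e$ on the arc at the angle $\theta$ from $a$ that solves
$$(1-t)\tan\theta-t\tan(\alpha-\theta)=0.$$
The derivative of the left side in $\theta$ lies in $[1,C]$, its derivative in $t$ lies in $[-C,-c]$, and its derivative in $\alpha$ is bounded. This proves the assertions about the dependence of $e$ on $(a,t)$. Both $\langle e,a\rangle$ and $\langle e,y\rangle$ are at least $\rho$, so $F^*\ge\rho$.

The equation says that $\nabla\log F_{a,t}(e)$ is parallel to $e$. By homogeneity,
$$e=\pi_1a+\pi_2y,\qquad \pi_1=\frac{1-t}{\langle e,a\rangle},\qquad\pi_2=\frac t{\langle e,y\rangle}.$$
For unit $x$, the weighted arithmetic–geometric mean inequality gives
$$F_{a,t}(x)/F^*\le\pi_1|\langle x,a\rangle|+\pi_2|\langle x,y\rangle|.$$
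If the two inner products have the same sign, the right side is $|\langle x,e\rangle|=1-\frac12\min_\pm\|x\pm e\|^2$.

If they have opposite signs, the square of the right side is at most $\|\pi_1a-\pi_2y\|^2=1-4\rho\pi_1\pi_2$. In this case both inner products have absolute value at most $\sqrt{1-\rho^2}$, so the square is also at most $(1+2\pi_1\pi_2)(1-\rho^2)$. The first bound is at most $1-\rho^3$ when $\pi_1\pi_2\ge\rho^2/4$, and otherwise the second is at most $1-\rho^2/2$.

This proves the lower bound in (7). The upper bound follows from Taylor's theorem at the maximizers $\pm e$, near which the second derivatives are uniformly bounded. □

## Appendix C. Proof of Lemma 3

**Proof.** *Extreme points.* W.h.p., for every unit vector $e\in V$, at least $\ell^2$ noise variables satisfy $\langle g_j,e\rangle\ge R-C\ell/R$. Indeed, for fixed $e$ and large $C$, their number is binomial with mean at least $n$. It is therefore below $\ell^2$ with probability at most $e^{-n/8}$. Take a union bound over an $R^{-2}$-net of polynomial size, and extend to all $e$ by (A2).

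Write $F=F_{a,t}$ and $e=e_{a,t}$, and call $j$ *extreme* if $F(g_j)\ge F^*R-C\ell/R$. By (7), (A2) and the identity
$$F^*R-F(g_j)=F^*(R-\|g_j\|)+\{F^*\|g_j\|-F(g_j)\},$$
being extreme is equivalent to (8), up to the values of the constants. The preceding count provides at least $\ell^2$ extreme variables, uniformly in $t$ and in $a$ near $a_0$.

*The pilot.* Rescaling the pilot only rescales $\lambda$. Also $\|XX^T-pI\|\le C\sqrt{np}$ w.h.p., so $(p+\vartheta)(XX^T+\vartheta I)^{-1}=I+O(\sqrt{n/p})$ uniformly in $\vartheta$. For either standard pilot we may thus assume
$$w_j=|v_j|^{-\gamma},\qquad |v_j-X_j^Ty|\le n^{-2}.$$
Then $\min_{i\le q}|v_i|=(c_1+o(1))\sqrt N$ for a fixed $c_1>0$, while $|v_j|\le2R$ for $j>q$. Lemma 1 applies.

Since $a$ and $y$ are uniformly linearly independent, (4) provides points $\hat g_j=g_j+o(R)$ in $V$ with $\langle\hat g_j,a\rangle=u_j$ and $\langle\hat g_j,y\rangle=v_j$. Put $\Lambda=(\lambda/\nu)^{1-t}$. The optimality conditions give $F(\hat g_j)\le\Lambda$ for $j\notin A$, and
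$$F(\hat g_j)\ge\Lambda,\qquad z_j=u_j\big[1-\{\Lambda/F(\hat g_j)\}^{1+\gamma}\big]\qquad(j\in E\setminus S).\tag{A3}$$
Whenever $g_j=\pm Re+o(R)$, both inner products in $F$ have order $R$. Hence
$$F(\hat g_j)=F(g_j)+O(\omega),\qquad \omega=(1-t)\mu B+n^{-2}.\tag{A4}$$

*(a)* Some extreme variable lies outside $A$, so $\Lambda\ge F^*R-C(\ell/R+\omega)=(1-o(1))F^*R$. By (7), (A2) and (A3), each $j\in E\setminus S$ has $\hat g_j=\pm Re+o(R)$. Thus (A4) applies to it, and
$$F^*R-C(\ell/R+\omega)\le\Lambda\le F(\hat g_j)\le F^*R+C(\ell/R+\omega).\tag{A5}$$
Use $1-x^{1+\gamma}\le(1+\gamma)(1-x)$ in (A3), together with $1-t=1/(1+\gamma)$. This gives
$$(1-t)B\le C\ell/R+C\mu(1-t)B.$$
Therefore $(1-t)B\le C\ell/R$ and $\omega\le C\mu\ell/R$. By (A4) and (A5), every $j\in E\setminus S$ is extreme.

*(b)* Define $\psi_j=1-\phi\{\Lambda/F(\hat g_j)\}^{1+\gamma}$ for $j\in J$. Its bounds follow from (A5). Equations (5) and (A3) give $N\hat\beta_j/\nu=(1+O(\mu))u_j\psi_j$. By (4) and (8), $u_j=\iota_jR\langle e,a\rangle+O(\sqrt\ell+\mu R)$. Take $\zeta=\nu\langle e,a\rangle/\sqrt N$, and let $\chi(t)$ be the value of $\langle e,a\rangle$ when $\rho=\rho_0$.

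*(c)* By (3), $h\asymp\Lambda(\Lambda/\min_{i\le q}|v_i|)^\gamma$. Apply (A5), and let $\chi_1(t)$ be the value of $F^*/c_1$ when $\rho=\rho_0$.

*(d)* Write $F'=F_{a_0,t'}$. By (3), $\|a-a_0\|+|t-t'|\le2\eta^2/R$, so $Re_{a,t}$ and $Re_{a_0,t'}$ are $o(1)$ apart. Hence $j$ is extreme for $F'$, and so is $j'$. Both $\iota_jg_j$ and $\iota_{j'}g_{j'}$ lie in a ball of radius $C\sqrt\ell$ about $Re$. On this ball, the gradient of $\log F-\log F'$ has norm at most $C\eta^2/R^2$. Using (A4),
$$\log F(\hat g_{j'})-\log F(\hat g_j)\ge R^{-2}\big(c\eta-C\eta^2\sqrt\ell-C\mu\ell\big)>0.$$
Thus $F(\hat g_{j'})>F(\hat g_j)\ge\Lambda$, which proves both claims. □

## Appendix D. Proof of Lemma 4

**Proof.** Let $\Omega$ be the event that $\rho=\langle a_0,y\rangle$ is close to $\rho_0$ and that (A2) and the count at the start of Appendix C hold. On $\Omega$, the variables of rank at most $\ell^2$ are extreme. They satisfy (8), and their values lie in $[1,2R]$.

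Condition on $\mathcal G$. Polar coordinates in the plane of $a_0$ and $y$ give
$$\mathbb P(F_{a_0,t}(g_j)>x)=\mathbb E\,e^{-x^2/(2\Theta^2)}=:e^{-H(x)},$$
where $\Theta$ is the value of $F_{a_0,t}$ at a uniform point of the unit circle. Since $\Theta\ge\rho$ on the arc from $a_0$ to $y$, this tail is at least $ce^{-x^2/(2\rho^2)}$.

The density is $x\,\mathbb E[\Theta^{-2}e^{-x^2/(2\Theta^2)}]$. For $x\ge1$, the event $\Theta\ge\rho/2$ contributes at most $Cxe^{-H(x)}$, and its complement contributes at most $Cxe^{-x^2/\rho^2}$. Hence $H'\le CR$ on $[1,2R]$.

By Rényi's representation [13], the spacings $H(F_{(i)})-H(F_{(i+1)})$ are independent exponential variables with rates $i$. The event in the lemma forces $D$ of them to be at most $C\eta$. This has probability at most $(C\ell^2\eta)^D$. □

## Appendix E. Proof of Lemma 5

**Proof.** Embed the spaces $V^{(f)}$ of the training samples in $\mathbb R^n$ by padding with zeros. By the law of large numbers, the largest cosine between two of them tends to $(K-2)/(K-1)$. W.h.p., the sum of their projections therefore has norm at most $2-1/K$. Condition on $\mathcal G$ in this event.

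A column belonging to two sets $\mathcal P_f,\mathcal P_{f'}$ has a projection onto $V^{(f)}+V^{(f')}$ of squared length at least
$$\frac{2(1-\kappa)^2R^2}{2-1/K}\ge\Big(1+\frac1{4K}\Big)R^2.$$
This space has bounded dimension, so the probability is $o(1/p)$.

Give column $j$ the label $\Xi_j=(f,g_j^{(f)})$, where $f$ is the first index with $j\in\mathcal P_f$, and put $\xi_j'=\xi_j^{(f)}$. If there is no such index, use an empty label and an independent standard normal $\xi_j'$.

For each $f$, the variable $\xi_j^{(f)}$ is standard normal and independent of $g_j^{(f)}$. On nonempty labels, both $\operatorname{law}(\Xi_j,\xi_j')$ and $\operatorname{law}(\Xi_j)\otimes N(0,1)$ are therefore dominated by the measure whose $f$th component is
$$\operatorname{law}(g_j^{(f)})\big|_{\{\|g\|\ge(1-\kappa)R\}}\otimes N(0,1).$$
Each falls short of its total mass by $o(1/p)$, and the two laws agree on the empty label. Their total variation distance is thus $o(1/p)$.

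A maximal coupling conditional on $\Xi_j$ gives a standard normal $\xi_j$, independent of $\Xi_j$, with $\mathbb P(\xi_j\ne\xi'_j)=o(1/p)$. The columns are independent given $\mathcal G$, so these couplings can be made independently. Let $\mathcal H$ be generated by $\mathcal G$ and all the labels. A union bound over $j$ completes the proof. □

## Appendix F. Proof of Lemma 6

**Proof.** *(a)* Taking $k=q$ and $\phi=0$ shows that $Q(\hat\tau)\le O_p(1)$. If $k<q$, then $\|\delta_S\|^2\ge cn$ and $|G|\le CR\|\delta\|$, so $Q\ge cn$. Thus $\hat k\ge q$ w.h.p.

By Markov's inequality, w.h.p. at most $n^C$ columns have $\|g_j^{(f)}\|\ge R-C\ell/R$. Given $\mathcal G$, their validation scores are independent of these projections. Hence, w.h.p.,
$$|\xi_j^{(f)}|\le C\sqrt\ell\quad\text{for all these columns}.\tag{A6}$$
By (8), late fits satisfy $|G|\le C\ell\|\delta\|$, and (12) gives $\|\delta(\hat\tau)\|\le C\ell$. If $\hat k>q$, then (9) implies $(1-\hat\phi)R\le C\ell$. Therefore $\hat\phi\ge1/2$, and (6) gives $h\le C\ell\le\ell^2$.

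*(b)* Substituting (13) and (14) into (12) gives, at $\hat\tau$,
$$\big(\|\delta_{S^c}\|/\sqrt T-1\big)^2+\|\delta_S\|^2/T=o_p(1).\tag{A7}$$
Put $W=R\chi(\hat t)(1-\hat\phi)(\hat k-q)^{1/2}$, where $\hat t=\hat\gamma/(1+\hat\gamma)$. Since $\hat\gamma\le\sqrt R$, Equation (9) gives
$$\sqrt N\|\hat\beta_J\|=(1+o(1))\sigma W+o(1)$$
in every training sample and in the full sample. In a training sample, $m/N=1/(K-1)$. Thus (A7) yields $\frac K{K-1}W^2=(1+o_p(1))T$. The noise coordinates of the full fit contribute $(1+o_p(1))\frac{K-1}K\sigma^2T/n$ to the loss.

By (6) and (A7), $\hat\phi h^{(1)}=o_p(\sqrt T)$. By (10), the same holds for $\hat\phi h^{(0)}$. Applying (6) to the full sample shows that the signal coordinates contribute $o_p(T/n)$. □

## Appendix G. Proof of Theorem 1

**Proof.** Take $T=2\log R\sim\log\log p$. By Lemma 4, the variables of rank at most $\ell^2$ in training sample $f$ belong to $\mathcal P_f$. By Lemma 5, outside an event of vanishing probability, we may treat their identities, signs and values $F_{(i)}$ as $\mathcal H$-measurable, and their validation scores as the $\xi_j$.

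*Proof of (13).* Fix a compact interval of positive length in $\Gamma\cap[\gamma_*,\infty)$. Choose in it a number of order $R/\ell$ of exponents whose $t$-values are $\ell/R$ apart. For all of them, $h=O(1)$ by (11). The centers $Re_{a_0,t}$ are at least $c\ell$ apart by Lemma 2. By Lemma 4, the leading variables $j_1$ are distinct for distinct exponents. By Lemma 5, they are also distinct across folds.

Call one of these exponents *good* if $F_{(1)}-F_{(2)}\ge\eta/R$ in every training sample. Lemma 4 and Markov's inequality show that w.h.p. at least half are good. In a step-$(q+1)$ fit, $E$ contains a noise variable other than $j_1$. For a good exponent, Lemma 3(d) therefore gives $b_{j_1}\ne0$ and $J=\{j_1\}$.

For each good exponent, put
$$Z=K^{-1/2}\sum_{f}\iota_{j_1}\xi_{j_1},$$
where $j_1$ and its sign refer to training sample $f$. Given $\mathcal H$, these are independent standard normal variables. Their maximum is $(1+o_p(1))\sqrt T$.

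At the maximizing exponent, choose $\phi\in[0,1]$ so that $\sqrt{m/N}\,R\chi(t)(1-\phi)=\sqrt{T/K}$. By (9), $\delta_{f,j_1}=(1+o(1))\iota_{j_1}\sqrt{T/K}$. By (6), $\|\delta_S\|=O_p(1)$. Using (A6) in (12),
$$Q=T-2\sqrt TZ+o_p(T)=-(1+o_p(1))T.$$

*Proof of (14).* If $\hat k=q$, then $G=0$. By Lemma 6(a), it remains to consider fits with $h\le\ell^2$ in every training sample.

Let $\mathcal T\subset(0,1)$ be an evenly spaced $\eta^2/R$-net with $O(R/\eta^2)$ points, and put $D=\lceil2\sqrt\ell\rceil$. Since $(C\ell^2\eta)^D=n^{-2+o(1)}$, Lemma 4 shows that w.h.p.
$$F_{(i)}-F_{(i+D)}\ge\eta/R$$
for all $i\le k_n+1$, all $t'\in\mathcal T$ and all folds.

Given a fit, rank the variables at the point $t'\in\mathcal T$ nearest to $t$, and set $\psi_j=0$ outside $J$. The set $J$ contains no variable of rank above $k_n+D$, since Lemma 3(d) would otherwise place the first $k_n+1$ variables in it. The same lemma gives $\psi_{j_i}\ge\psi_{j_{i+D}}$ for every $i$.

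Let $\mathcal C_{t'}$ be the cone of vectors that, in each fold, are supported on the first $k_n+D$ ranks and, after multiplication by the signs $\iota_j$, are nonnegative and nonincreasing along each residue class of ranks modulo $D$. This cone is $\mathcal H$-measurable. By (9), $\delta_{S^c}$ equals a vector of $\mathcal C_{t'}$ up to coordinatewise factors $1+o(1)$.

Let $\xi$ be the vector of validation scores on these $K(k_n+D)$ coordinates, and let $\Pi$ be the projection onto $\mathcal C_{t'}$. A chi-squared tail bound gives $\|\xi\|\le C\sqrt\ell$ for all $t'\in\mathcal T$, w.h.p. Hence
$$G\le\{\|\Pi\xi\|+o(\sqrt\ell)\}\,\|\delta_{S^c}\|.$$

The projection of a standard Gaussian vector onto the monotone cone in $\mathbb R^i$ has expected squared norm $1+\frac12+\dots+\frac1i$ [14]. Up to signs, our cone is contained in a product of $KD$ such cones. Therefore
$$\mathbb E(\|\Pi\xi\|^2\mid\mathcal H)\le KD\{1+\log(k_n+D)\}=o(\ell).$$
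The map $\xi\mapsto\|\Pi\xi\|$ is 1-Lipschitz. Gaussian concentration and a union bound give
$$\max_{t'\in\mathcal T}\|\Pi\xi\|\le\sqrt{2\log|\mathcal T|}+o_p(\sqrt\ell)=(1+o_p(1))\sqrt T,$$
which proves (14).

*Completion.* Exponents $\gamma>\sqrt R$ have $1-t<R^{-1/2}$, so they use only $O(\sqrt R/\eta^2)$ points of $\mathcal T$. For them, the last bound holds with $T/2$ in place of $T$. On the event $\hat\gamma>\sqrt R$, Equation (12) would then give $Q(\hat\tau)\ge-(\frac12+o_p(1))T$, contrary to (13). Lemma 6(b) now proves part (a).

For part (b), define $Q$, $G$ and $\delta$ using only $f=1$. A candidate whose support lies in $S$ has $G=0$, and every other candidate is late. The fits used to prove (13) have $A=\operatorname{supp}b$, so they remain available. That proof, with one summand in place of $K$, again gives (13). The argument following (A6) gives $h\le\ell^2$ if the selected support contains a noise variable, so the proof of (14) also applies. Thus (A7) holds, and $\|\delta\|^2=(1+o_p(1))T$. The loss equals $\sigma^2\|\delta\|^2/m$. □

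## Appendix H. Proof of Theorem 2

**Proof.** *(a)* By (11), every late fit has $h\ge n^c$. Lemma 6(a) gives $\hat k=q$ w.h.p. Then $G=0$, and (12) yields $\|\delta(\hat\tau)\|=O_p(1)$. By (6) and (10), $\hat\phi h^{(0)}\le C\hat\phi h^{(1)}=O_p(1)$. Another application of (6) gives $\hat L=O_p(n^{-1})$.

*(b)* Take $T=2\log\log k_n\sim2\log\log\log n$. If $\hat\gamma<\gamma_*$, then $G(\hat\tau)=0$ w.h.p., as in part (a). Consider one of the finitely many $\gamma\in\Gamma$ with $\gamma\ge\gamma_*$, for which $h=O(1)$.

By Lemma 4 with $D=1$, w.h.p. the first $k_n+1$ gaps are all at least $\eta/R$. Lemma 3(d) then gives $J=\{j_1,\dots,j_i\}$ at step $k=q+i$. In training sample $f$, put
$$W_{f,i}=\sum_{i'\le i}\iota_{j_{i'}}\xi_{j_{i'}}.$$
By Lemma 5, these may be treated as independent Gaussian random walks given $\mathcal H$.

Put $x=\sqrt{m/N}\,R\chi(t)(1-\phi)$. The errors in (9) that vary with $j$ are polynomially small. Together with (A6), this gives, uniformly in $1\le i\le k_n-q$ and $\phi$,
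$$\|\delta_{S^c}\|=(1+o(1))x\sqrt{Ki}+o(1),\qquad G=x\sum_f(1+o(1))W_{f,i}+o(1+x).$$

For a standard Gaussian walk $W_i$, the Darling–Erdős theorem [15] implies
$$\max_{i\le M}W_i/\sqrt i=(1+o_p(1))\sqrt{2\log\log M}\qquad(M\to\infty).$$
Apply this to $K^{-1/2}\sum_fW_{f,i}$, and to each $\pm W_{f,i}$ to control the $o(1)$ factors. This proves (14).

Next take the $i$ that maximizes $\sum_fW_{f,i}/\sqrt{Ki}$, and choose $\phi$ so that $x\sqrt{Ki}=\sqrt T$. Since $\|\delta_S\|=O_p(1)$ by (6), Equation (12) gives (13). The set $\Gamma$ is bounded, so Lemma 6(b) applies. □

## Appendix I. Proof of Theorem 3

**Proof.** By (A1), $\hat S=S$ w.h.p. Then $U_j=|\langle g_j,a_0\rangle|$, and the noise part of $\tilde\beta$ has norm at most $\sqrt p\,e^{-p}$. This proves root-$n$ consistency. Lemma 1 applies and gives the ideal rate.

Each interval $[x_i-p^{-3\kappa/4},x_i)$ lies in bin $i$, and the expected number of values $U_j$ in it is at least $cp^{(\kappa-\kappa^2)/4}$. By a Chernoff bound, w.h.p. every such interval contains more than $k_n$ values. By a union bound over pairs, w.h.p. any two values $U_j$ differ by at least $p^{-3}$.

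*Sizes of the coefficients.* For a late fit, (3) and (4) give $|u_j|=U_j+O(\mu R)$. Each $j\in J$ lies in a bin, and that bin contains a variable $j'\notin A$ with the same weight. By (4),
$$|z_j|\le\big||u_j|-|u_{j'}|\big|\le R/M+C\mu R\le C\mu R.$$
Since $z_j$ is zero or has the sign of $u_j$, Equation (5) gives, in every sample,
$$c(1-\phi)R\le\sqrt N|\hat\beta_j|\le C(1-\phi+\mu)R\qquad(j\in J).\tag{A8}$$

*Every bin can be selected.* Consider a step-$(q+1)$ fit at $\gamma=R/x_i\in[1,2]$, with $J=\{j\}$. We have $\lambda w_j\le C\mu n$, and every signal weight is at most $Ce^{-p}w_j$. By (3), $\|a-a_0\|\le Ce^{-p}$. For each other noise variable $j'$ with finite weight, (4) now gives
$$\lambda w_j/\nu=|u_j|-B\le U_j-B/2+e^{-p/2},\qquad \lambda w_{j'}/\nu\ge U_{j'}-C\mu B-e^{-p/2}.$$
Since $U_j$ and $U_{j'}$ have order $R$, it follows that
$$\log(U_j/w_j)\ge\log(U_{j'}/w_{j'})-e^{-p/2}.$$

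Up to a common constant, the logarithmic score of a value $U$ in bin $i'$ is $\log U-x_{i'}/x_i$. The function $\log x-x/x_i$ is maximized at $x_i$, and its second derivative is of order $-R^{-2}$ on the bins. Scores in bins $i'\ne i$ are therefore at most $\log x_i-1-cM^{-2}$. The best score in bin $i$ is at least $\log x_i-1-p^{-3\kappa/4}$, and $p^{-3\kappa/4}=o(M^{-2})$. By the separation of the values, $j$ is the variable with the largest $U_j$ in bin $i$.

*The validation gain.* In training sample $f$, these $M$ variables are distinct and belong to $\mathcal P_f$. For each $i$, sum $\operatorname{sgn}\langle g_j,a_0\rangle\,\xi_j$ over the $K$ variables selected in the $K$ training samples. By Lemma 5, the $M$ sums may be treated as independent $N(0,K)$ variables given $\mathcal H$. Their maximum is at least $cR$ w.h.p.

At the maximizing $i$, Equations (5) and (6) give
$$\delta_{f,j}=\operatorname{sgn}\langle g_j,a_0\rangle\sqrt{m/N}\,(1-\phi)x_i+o(R),\qquad\|\delta_S\|=o_p(R).$$
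All validation scores are at most $2R$ in absolute value, by (A1). Hence
$$Q\le\{C(1-\phi)^2-c(1-\phi)+o_p(1)\}R^2.$$
Taking $1-\phi$ to be a small positive constant shows that $Q(\hat\tau)\le-cR^2$ w.h.p.

*The final fit.* As in Appendix F, steps $k<q$ have $Q\ge cn$ and are not chosen. By (12) and (A8),
$$cR^2\le G(\hat\tau)\le CR^2(\hat k-q)(1-\hat\phi+\mu).$$
Since $k_n\mu\to0$, we obtain $(\hat k-q)(1-\hat\phi)\ge c$. Applying (A8) to the full sample gives, w.h.p.,
$$n\hat L\ge c(\hat k-q)(1-\hat\phi)^2R^2\ge cR^2/k_n\ge c\log p/\log n.\qquad\square$$
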